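\documentclass{amsart}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{amsfonts,amssymb,amsmath}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\wid}{wd}

\title[Stratified Space Learning under Unknown Noise]{Stratified Space Learning under Unknown Noise: Linear and Curved Complexes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how to learn a stratified space from samples displaced by additive noise whose distribution is unknown and whose size is comparable to the whole space. The space is a generic embedded simplicial complex, linear or curved, of any dimension below the ambient one, sampled with arbitrary smooth positive densities. We prove that the law of the noisy data determines the complex up to translation as soon as the noise has smaller diameter than the vertex set. Nothing else is assumed about the noise law, and the bound is sharp. If the bound is halved, any symmetric noise may be added on top. We derive an estimator which recovers the abstract structure exactly and, for linear embeddings with uniform densities, locates the vertices from $N$ samples at the rate $N^{-1/2}$.
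\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Many data sets lie near a space with junctions, creases and pieces of different dimensions. Stratified space learning asks for these pieces and for the way they are glued. Existing guarantees require noise that is much smaller than every feature of the space, or a noise law with some known structure. Measured data often satisfy neither condition. Position errors on a road network, for example, can exceed the gap between two roads, and can be skewed and correlated across coordinates. We show that neither condition is needed.

Bokor, Turner and Williams \cite{BTW} recover a linearly embedded graph from a sample within Hausdorff distance $\varepsilon$. Among other assumptions, every two vertices must be more than $60\varepsilon$ apart. They then fit the vertices with a Gaussian convolution model, observe experimentally that the error falls below the noise level, and ask for extensions to higher dimensions and to curved strata. Bokor Bleile \cite{BB} treats linear $2$-complexes. Bendich, Mukherjee and Wang \cite{BMW}, and M\"ader and Waas \cite{MW}, recover other information about stratified spaces, again from samples with small noise.

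Large noise leads to deconvolution. Genovese et al.\ \cite{GPVW} estimate manifolds under known Gaussian noise. Chakraborty and Nguyen \cite{CN} identify mixtures on affine pieces when the noise lies in a parametric family. Sarkar and Baichoo \cite{SB} recover the rays at a junction under a blur from a family of mixtures.

Nearest to our result are the theorems of Gassiat, Le Corff and Leh\'ericy \cite{GLL}, and of Capitao-Miniconi, Gassiat and Leh\'ericy \cite{CGL}. They recover a signal and its support without knowing the noise law. However, the coordinates of the noise must split into two independent blocks, and the proofs rest on that splitting. We allow arbitrary dependence, and use the singularities of the space in its place.

\begin{definition}[Embedded complex]
Let $n\ge2$. Let $K$ be a finite abstract simplicial complex of dimension less than $n$, which has $n_v\geq 3$ vertices and is not a single simplex. Let $|K|\subset\R^{n_v}$ be its standard realisation. An \emph{embedding} is a map $\phi\colon|K|\to\R^n$ which is bi-Lipschitz onto its image and $C^\infty$ on each closed simplex. It is \emph{linear} if it is affine on each simplex. We write $X=\phi(|K|)$, and $V\subset X$ for the set of embedded vertices. The \emph{strata} of $X$ are the images of the open simplices.
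\end{definition}

\begin{definition}[Model]
A \emph{model} consists of an embedded complex, a set $K_+\subset K$ containing all maximal simplices, and a positive $C^\infty$ function $f_\sigma$ on each closed simplex $\sigma\in K_+$, such that
\[
\mu=\sum_{\sigma\in K_+}\phi_*(f_\sigma\,dz)
\]
is a probability measure. Here $dz$ is Lebesgue measure in all but one of the barycentric coordinates of $\sigma$, and is the unit mass if $\sigma$ is a vertex. We call $\mu$ the \emph{signal}. The model is \emph{uniform} if $\phi$ is linear and each $f_\sigma$ is constant.
\end{definition}

The signals in \cite[Section 5]{BTW} are those of uniform models on graphs. We observe $N$ independent points with law $\mu*\rho$. The complex, the embedding, the densities and the noise law $\rho$ are all unknown. Since a translation can be moved from $\mu$ to $\rho$, the aim is to recover $X$ and its strata up to translation.

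We work with \emph{generic} embeddings, defined in Assumption \ref{as:generic}. They include a residual set of all embeddings, every linear embedding in general position when $n\ge3$, and almost every linear embedding when $n=2$. For these we prove the following.

\begin{enumerate}
\item If $\diam\supp\rho<\diam V$, then $\mu*\rho$ determines $K$, and determines $X$ with its strata up to translation (Theorem \ref{thm:main}). This fails if equality is allowed.
\item The same holds if $\rho$ is the convolution of any symmetric law, however large or heavy-tailed, with any law of diameter less than $\frac12\diam V$.
\item In case (1), on any countable union of compact families of models, an estimator which is given no information about the noise recovers $K$ with probability tending to one (Theorem \ref{thm:consistent}). For uniform models it finds the vertices with error $O(N^{-1/2})$ (Theorem \ref{thm:rootN}).
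\end{enumerate}

Thus, for noise bounded by $\varepsilon$, it is enough that \emph{some} two vertices be more than $2\varepsilon$ apart. All other distances and angles may be arbitrarily small. Unlike \cite{BTW}, we need the errors to be identically distributed and independent of the signal, and our estimator is not computationally efficient.

The proof uses the transforms
\[
M(\xi)=\int e^{\ip{x}{\xi}}d\mu(x),\qquad R(\xi)=\int e^{\ip{x}{\xi}}d\rho(x),\qquad \xi\in\C^n,
\]
where $\ip{\cdot}{\cdot}$ is bilinear. Two explanations of the same data give $MR=M'R'$. At high frequency, $M$ is a sum of waves, one for each critical point of a height function on $X$. A narrow noise has too few zeros to account for all those of $M$, so $M$ and $M'$ share a hypersurface of zeros. We follow this hypersurface to a place where three waves interfere. There the Ax--Schanuel theorem forces the two sets of critical points to agree up to a translation, and the vertices force this translation to be the same for all height functions.

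Several ingredients have a history. Separating the factors of a convolution by their zero sets goes back to Lane and Bates \cite{LB}. High-frequency zeros were used by Kobayashi and by Bianchi to study smooth convex bodies, see \cite{Bi}. Our way of cancelling symmetric noise is the phase function method of Delaigle and Hall \cite{DH}. Lemma \ref{lem:irred} adapts Newton polytope arguments of Shephard \cite{Sh} and Gao \cite{Gao}. Lemma \ref{lem:ax} is a standard kind of application of Ax's theorem \cite{Ax}, compare \cite{Zi}.

Section \ref{sec:lemmas} collects the algebraic lemmas. Section \ref{sec:structure} states the assumptions and studies the zeros of $M$. Section \ref{sec:alg} proves identifiability and gives the estimator, and Section \ref{sec:vertex} proves the rate for the vertices.

\section{Some Algebraic Lemmas}\label{sec:lemmas}

An \emph{exponential sum} is a function $\alpha(\eta)=\sum_{x\in S}b_xe^{\ip{x}{\eta}}$ on $\C^n$, where $S\subset\R^n$ is finite and $b_x\in\C\setminus\{0\}$. The points of $S$ are its \emph{frequencies}. These sums form a ring, whose units are the sums with one term.

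The frequencies of finitely many sums lie in a group $\Gamma\cong\mathbb{Z}^m$, so the sums are Laurent polynomials in $\C[\Gamma]$. We always take Newton polytopes in $\Gamma\otimes\R\cong\R^m$. Under multiplication, Newton polytopes add, and initial forms with respect to a linear functional multiply.

\begin{definition}
A finite set $A\subset\R^n$ is \emph{scattered} if
\begin{enumerate}
\item no two distinct pairs of its points, disjoint or not, span parallel segments;
\item whenever $T\subset A$ has three points, and distinct $x,y\in A$ satisfy $x-y\in\operatorname{span}_\Q(T-T)$, both $x$ and $y$ lie in $T$.
\end{enumerate}
\end{definition}

Subsets and translates of scattered sets are scattered. In $\Gamma\otimes\R$, no three points of a scattered set are collinear and no four are coplanar.

\begin{lemma}\label{lem:irred}
An exponential sum $\alpha$ whose frequency set is scattered and has at least three points is irreducible.
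\end{lemma}

\begin{proof}
First let $\alpha$ have three terms, with frequencies $0,x,y$ after multiplying by a unit. Suppose it factors in $\C[\Gamma]$. Extend $x,y$ to a basis of $\Gamma\otimes\Q$, and divide this basis by an integer $q$ so that it generates a group containing $\Gamma$. In the corresponding variables, $\alpha=b_0+b_1Z_1^q+b_2Z_2^q$. This defines a smooth projective plane curve, so it is irreducible and one factor is a unit.

In general, let $\alpha=\alpha_1\alpha_2$, with Newton polytopes $\Pi=\Pi_1+\Pi_2$. Each face $F$ of $\Pi$ is uniquely a sum $F_1+F_2$ of faces of the summands, compatibly with inclusion. A $2$-face contains exactly three frequencies. Applying the first case to its initial form, exactly one of $F_1,F_2$ is a point.

The index of this trivial summand is the same for two $2$-faces that share an edge. The $2$-faces of a polytope are connected through edges, so we may assume the index is always $2$. Then $F_2$ is a point for every edge $F$, and all vertices of $\Pi$ have the same second summand. Hence $\Pi_2$ is a point and $\alpha_2$ is a unit.
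\end{proof}

We use the following form of Ax's theorem \cite[Theorem 3]{Ax}. If $y_1,\dots,y_m$ are holomorphic functions on a polydisc, and are linearly independent over $\Q$ modulo constants, then
\[
\operatorname{trdeg}_\C\C(y_1,\dots,y_m,e^{y_1},\dots,e^{y_m})\ge m+r,
\]
where $r$ is the generic rank of their Jacobian matrix.

\begin{lemma}\label{lem:ax}
Let $\alpha$ be as in Lemma \ref{lem:irred}, and let $\beta$ be an exponential sum. If $\{\alpha=\beta=0\}$ has dimension $n-1$, then $\alpha$ divides $\beta$.
\end{lemma}

\begin{proof}
Let $W$ be an embedded $(n-1)$-dimensional polydisc in the common zero set. Choose $\Gamma$ containing all frequencies and spanning $\R^n$, with basis $\gamma_1,\dots,\gamma_m$. Put $y_i=\ip{\gamma_i}{\eta}|_W$.

Suppose the $y_i$ are dependent over $\Q$ modulo constants. Then $W$ is open in a hyperplane $\ip{\gamma}{\eta}=c$ with $\gamma\in\R^n\setminus\{0\}$, and $\alpha$ vanishes on that hyperplane. By linear independence of exponentials, every frequency of $\alpha$ is congruent to another one modulo $\R\gamma$. There are at least three frequencies, so two distinct pairs are parallel. This is excluded.

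Ax's theorem therefore applies, with $r=n-1$. The $y_i$ generate a field of transcendence degree at most $n$, so the $e^{y_i}$ generate one of degree at least $m-1$. The kernel of restriction from $\C[\Gamma]$ to $W$ is thus a prime ideal of height at most one. It contains the irreducible element $\alpha$, so it equals $(\alpha)$. It also contains $\beta$.
\end{proof}

Our exponential sums will arise as limits, so we need a version of this lemma for sequences.

\begin{lemma}\label{lem:limit}
Let $F_j\to\alpha$ and $G_j\to\beta$ be holomorphic functions converging uniformly on a ball about $0\in\C^n$, with $\alpha$ as in Lemma \ref{lem:irred} and $\beta$ an exponential sum. Suppose $F_j$ and $G_j$ vanish on an analytic subset $\Sigma_j$ of the ball, which has pure dimension $n-1$ and contains $0$. Then $\alpha$ divides $\beta$.
\end{lemma}

\begin{proof}
Choose linear coordinates, a small polydisc $D\subset\C^{n-1}$ and a small disc $\Delta\subset\C$, both centred at $0$, so that $\alpha$ has no zero on $\overline D\times\partial\Delta$. For large $j$ the same holds for $F_j$. The projection $\Sigma_j\cap(D\times\Delta)\to D$ is then proper with finite fibres. Its source is nonempty of pure dimension $n-1$, so it is onto. Passing to limits, $\alpha$ and $\beta$ have a common zero over every point of $D$. Now apply Lemma \ref{lem:ax}.
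\end{proof}

The last lemma will let us pass from the largest terms of a transform to all of its terms.

\begin{lemma}\label{lem:nomultiple}
Let $\alpha$ have at least three frequencies, all lying in both of the scattered sets $A$ and $A'$. Then $\alpha$ has a frequency $x_1$ such that no nonzero multiple of $\alpha$ has all its frequencies in $(A\cup A')\setminus\{x_1\}$.
\end{lemma}

\begin{proof}
Let $T$ be the three frequencies on a $2$-face of the Newton polytope of $\alpha$. Let $\alpha_T$ be the sum of their terms, and take $x_1\in T$. Suppose $\beta$ is a multiple of the stated kind. Its initial form, for a functional exposing that face, is a nonzero multiple of $\alpha_T$.

Split this initial form according to the cosets of $\operatorname{span}_\Q(T-T)$. Each part is a multiple of $\alpha_T$. A nonzero part has a Newton polytope of dimension two, and hence at least three terms. However, the coset containing $T$ meets $(A\cup A')\setminus\{x_1\}$ in two points. Every other coset contains at most one point of $A$ and one of $A'$. This is a contradiction.
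\end{proof}

\section{Determining Structure at High Frequency}\label{sec:structure}

\subsection{Height Functions}

For a unit vector $\zeta$, consider the height function $\ip{\zeta}{\phi}$. A point of a closed simplex $\tau$ is \emph{critical for $\tau$} if the derivative of the height along $\tau$ vanishes there. A vertex counts as a nondegenerate critical point of itself. We call $\zeta$ \emph{regular} if, for every $\tau\in K$, all critical points for $\tau$ lie in the open simplex and have nondegenerate Hessian along $\tau$.

The regular directions form an open set, which is dense by Sard's theorem applied to the normal bundles of the simplices. Near a regular direction there is a fixed finite number of critical points. Their images $x_k(\zeta)\in X$ are distinct and depend smoothly on $\zeta$, and we extend them homogeneously of degree zero. Then $x_k$ is the gradient of $h_k(\zeta)=\ip{\zeta}{x_k(\zeta)}$. Differentiating the critical point equation on $\tau$ gives
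\begin{equation}\label{eq:Dx}
Dx_k=-D\phi\,\bigl(\operatorname{Hess}\ip{\zeta}{\phi}\bigr)^{-1}D\phi^{\mathsf T}.
\end{equation}
This has rank $\dim\tau$, so it vanishes exactly when $x_k$ is a vertex.

\begin{definition}
A regular direction $\zeta$ is \emph{good} if the set $\{x_k(\zeta)\}$ is scattered, and the matrices $Dx_k(\zeta)$ of the points which are not vertices are pairwise distinct.
\end{definition}

The good directions form a $G_\delta$ set.

\begin{assumption}\label{as:generic}
An embedding, or a model, is \emph{generic} if the following hold.
\begin{enumerate}
\item Two distinct simplices of equal dimension have different tangent spaces at a dense set of points of each common face.
\item The good directions are dense.
\item One of the following holds.
\begin{enumerate}
\item[(C)] In each maximal simplex, the points which are nondegenerate critical points of some height function are dense.
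\item[(L)] The embedding is linear and $V$ is in \emph{general position}. This means that every set $\tau$ of at most $n$ vertices is affinely independent, and that no difference of two distinct vertices, not both in $\tau$, is parallel to the affine span of $\tau$.
\end{enumerate}
\end{enumerate}
\end{assumption}

Condition (1) extends the requirement in \cite{BTW} that the angle at a vertex of degree two is not $\pi$. None of the conditions involves the densities or a length scale.

\begin{proposition}\label{prop:generic}
The generic embeddings of $K$ contain a dense $G_\delta$ subset of all embeddings, in the $C^\infty$ topology. For $n\ge3$, every linear embedding in general position is generic. For $n=2$, Lebesgue almost every linear embedding is generic.
\end{proposition}

\begin{proof}
For a linear embedding, general position implies (1), and (2) says that $V$ is scattered. When $n\ge3$ this follows from general position applied to triples. When $n=2$, general position and being scattered fail only on a countable union of proper algebraic sets of vertex positions.

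For the first claim, note that the embeddings form an open subset of a Fr\'echet space. We list countably many open dense conditions which together imply (1), (2) and (C).

Fix a point $p$ in a countable dense subset of a common face of $\sigma$ and $\sigma'$. Having different tangent spaces at $p$ is an open condition. If they agree, add $\epsilon z_w\nu$ to $\phi$, where $z_w$ is the barycentric coordinate of a vertex in $\sigma\setminus\sigma'$ and $\nu$ is a unit normal at $p$. This changes just one of the two tangent spaces.

Fix $p$ in a countable dense subset of an open maximal simplex. Being a nondegenerate critical point of some height is an open condition. It is achieved by adding $\epsilon\|z-p\|^2\nu$.

Finally fix $\zeta$ in a countable dense set of directions. Regularity of $\zeta$ is an open condition. By Sard's theorem it is achieved by adding $\ip{\lambda}{z}\zeta$ for almost every small $\lambda\in\R^{n_v}$. Let $p_k\in|K|$ be the resulting critical points. Small perturbations which are constant near each $p_k$ keep these as the only critical points, and move their images independently. Adding $\epsilon_k\|z-p_k\|^2\zeta$ near $p_k$ changes $Dx_k$ alone, by \eqref{eq:Dx}. Hence, for each $q$, the following condition is open and dense: $\zeta$ is regular, and satisfies the definition of a good direction with rational relations restricted to height at most $q$.
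\end{proof}

\subsection{Waves}

For an open set $U$ of unit vectors, put
\[
\Omega_U=\{s+it\zeta: s\in\R^n,\ t>0,\ \zeta\in U\}.
\]
A sequence $\xi_j=s_j+it_j\zeta_j$ \emph{drifts to} $\zeta_0\in U$ if $t_j\to\infty$, $\zeta_j\to\zeta_0$ and $\|s_j\|=O(\log t_j)$.

\begin{definition}[Wave]
Let $h$ be a smooth real function on the cone over $U$, homogeneous of degree one, and let $x=\nabla h$. A holomorphic function $E$ on $\Omega_U$ is a \emph{wave with position $x$} if there are $b>0$ and $r_0\in\mathbb{Z}$ such that, for every $J$ and for $\xi=s+it\zeta$ with $t\ge1$,
\begin{equation}\label{eq:wave}
E(\xi)=e^{\ip{x(\zeta)}{\xi}}\sum_{r_0\le r<J}t^{-r/2}a_r(\zeta,s)+O\bigl(t^{-J/2}e^{b\|s\|}\bigr).
\end{equation}
Here each $a_r$ is a polynomial in $s$ with coefficients smooth in $\zeta$. The error is uniform in $s$ and locally uniform in $\zeta$.

The wave is \emph{negligible} if all $a_r$ vanish. It is \emph{elliptic of order $m$} if its first nonzero coefficient is $a_{2m}$, and this is a nowhere vanishing function of $\zeta$ alone.
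\end{definition}

A product of waves is a wave, and the positions add. A sum of waves with the same position is a wave. A negligible wave may be given any position, and decays faster than every power of $t$ along drifting sequences.

\begin{lemma}\label{lem:wave}
Every wave is elliptic or negligible on some nonempty open subset of $U$. If $E$ is elliptic of order $m$ and $\xi_j$ drifts to $\zeta_0$, then
\begin{gather}
\log|E(\xi_j)|=\ip{x(\zeta_j)}{s_j}-m\log t_j+O(1),\label{eq:size}\\
E(\xi_j+\eta)/E(\xi_j)\to e^{\ip{x(\zeta_0)}{\eta}}\quad\text{locally uniformly in }\eta\in\C^n.\label{eq:window}
\end{gather}
In particular $\nabla E(\xi_j)/E(\xi_j)\to x(\zeta_0)$.
\end{lemma}

\begin{proof}
The exponent in \eqref{eq:wave} is $\ip{x(\zeta)}{s}+ih(t\zeta)$. Adding a bounded $\eta$ to $\xi$ changes it by $\ip{x(\zeta)}{\eta}+O((1+\|s\|)/t)$.

Suppose $E$ is not negligible, and let $a_r$ be its first nonzero coefficient. For fixed $\zeta$ and $t\to\infty$,
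\[
t^{r/2}e^{-ih(t\zeta)}E(it\zeta+\eta)\to e^{\ip{x(\zeta)}{\eta}}a_r(\zeta,\operatorname{Re}\eta)
\]
locally uniformly. The limit is holomorphic in $\eta$, so $a_r$ does not depend on $s$. Thus $E$ is elliptic on the open set where $a_r\neq0$.

Along a drifting sequence, $e^{b\|s\|}$ and $|e^{\pm\ip{x}{\xi}}|$ are bounded by a fixed power of $t$. Taking $J$ large gives $E(\xi)=e^{\ip{x(\zeta)}{\xi}}t^{-m}(a_{2m}(\zeta_0)+o(1))$. Both \eqref{eq:size} and \eqref{eq:window} follow.
\end{proof}

For vertices $v,w$, write $\ell_{vw}(\xi)=\ip{v-w}{\xi}$.

\begin{lemma}\label{lem:expansion}
Let $M$ be the transform of the signal of a generic model. Near any regular direction, $M$ is a sum of waves whose positions are the $x_k$. If $x_k$ is a vertex, or is interior to a maximal simplex, its wave is not negligible on any nonempty open set.

If $\phi$ is linear, the series in \eqref{eq:wave} for the vertex $v$, at $s=0$, is $c_v(it\zeta)$, where
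\begin{equation}\label{eq:cv}
c_v(\xi)=\sum_{v\in\sigma\in K_+}\ \sum_{\gamma}\frac{\partial^\gamma f_\sigma(v)}{\prod_{w\in\sigma\setminus v}\ell_{vw}(\xi)^{\gamma_w+1}}.
\end{equation}
Here $\gamma$ runs over multi-indices for the barycentric coordinates $z_w$, $w\in\sigma\setminus v$, and $c_v$ is a formal series of homogeneous rational functions.
\end{lemma}

\begin{proof}
The contribution of $\sigma$ to $M(s+it\zeta)$ is an oscillatory integral with phase $t\ip{\zeta}{\phi}$ and amplitude $f_\sigma e^{\ip{s}{\phi}}$. Every derivative of the amplitude is $O(e^{b\|s\|})$ when $b>\max\|\phi\|$. Using a partition of unity, we work near a point $p$ of an open face $\tau$ of $\sigma$. There $\sigma$ is the product of an open piece of $\tau$ with the orthant $\{z_w\ge0:w\in\sigma\setminus\tau\}$.

If $p$ is not critical for $\tau$, integration by parts along $\tau$ shows that the contribution is negligible. We add all such contributions to one of the waves.

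If $p$ is critical for $\tau$, the derivative of the height in each $z_w$ is nonzero. Otherwise $p$ would be a critical point for $\tau\cup\{w\}$ on its boundary. Repeated integration by parts in each $z_w$ then reduces the integral, to any order, to integrals over $\tau$. To these we apply stationary phase with parameters \cite[Theorem 7.7.6]{Ho}. The coefficients are differential operators applied to the amplitude at the critical point, and each remainder is bounded by finitely many derivatives of the amplitude. This gives \eqref{eq:wave}. For a linear phase, the integrations by parts give \eqref{eq:cv}.

At an interior point of a maximal simplex only that simplex contributes, and the leading coefficient is a nonzero multiple of $f_\sigma$. At a vertex $v$, let $d$ be the least dimension of a simplex of $K_+$ containing $v$. Let $e_w$ be the derivative of $\phi$ at $v$ along the edge $vw$. The coefficient of $t^{-d}$ is a nonzero constant times
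\[
\sum_{v\in\sigma\in K_+,\ \dim\sigma=d}\ \frac{f_\sigma(v)}{\prod_{w\in\sigma\setminus v}\ip{e_w}{\zeta}}.
\]
Fix one $\sigma$, and let $\zeta$ approach a general point of its normal space at $v$ along a general line. The term of $\sigma$ has a pole of order $d$. By Assumption \ref{as:generic}(1), all other terms have poles of lower order. So this rational function is not identically zero.
\end{proof}

\begin{definition}
An entire function $M$ is \emph{split} on $U$ if on $\Omega_U$ it is a nonempty finite sum $\sum_kE_k$ of elliptic waves, whose positions $x_k(\zeta)$ are distinct for each $\zeta$. We write $A(\zeta)=\{x_k(\zeta)\}$.

Two split functions $M=\sum E_k$ and $M'=\sum E'_l$ are \emph{compatible} on $U$ if any two of the products $E_kE_l'$ satisfy one of the following:
\begin{enumerate}
\item their positions differ everywhere on $U$;
\item their positions agree everywhere on $U$, and their difference is elliptic or negligible.
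\end{enumerate}
\end{definition}

Given finitely many generic models, every nonempty open set of directions contains one on which their transforms are split and pairwise compatible. To see this, apply Lemma \ref{lem:expansion}, shrink the set finitely often using Lemma \ref{lem:wave} and continuity of the positions, and add each negligible wave to an elliptic one. The resulting set $A(\zeta)$ consists of critical points. It contains all vertices, and all critical points interior to maximal simplices.

\subsection{Common Zeros}

For a compact set $B$ and a unit vector $e$, let $\wid_e(B)=\max_{x,y\in B}\ip{e}{x-y}$. The first proposition says that a narrow noise cannot account for all the zeros of a split function. The second moves along a hypersurface of zeros to a place where three waves interfere. The third shows that such a hypersurface determines all the positions.

\begin{proposition}\label{prop:poles}
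Let $M$ be split on $U$, and let $\zeta_0\in U$. Let $R$ be the transform of a compactly supported probability measure $\rho$, with $\wid_e(\supp\rho)<\wid_e(A(\zeta_0))$ for some $e$. Then the polar set $\Sigma$ of $R/M$ contains a sequence drifting to $\zeta_0$.
\end{proposition}

\begin{proof}
After perturbing $e$, the numbers $\ip{e}{x_k(\zeta_0)}$ are distinct. Put $w=\wid_e(A(\zeta_0))$, and fix $w'$ with $\wid_e(\supp\rho)<w'<w$. Let $m_k$ be the order of $E_k$, and define
\[
\psi(y)=\max_k\bigl(\ip{e}{x_k(\zeta_0)}\,y-m_k\bigr).
\]
Choose $C$ so that all corners of $\psi$ lie in $(-C,C)$. The slope of $\psi$ increases by $w$ over this interval.

We first count zeros of $g_t(z)=M(it\zeta_0+ze)$. Write $L=\log t$. Suppose $t\to\infty$ along a sequence, and let $y=o(t)$ be real. By \eqref{eq:size}, the subharmonic functions
\[
z\mapsto L^{-1}\log|g_t(iy+Lz)|
\]
are locally uniformly bounded above. They converge to $\psi(\operatorname{Re}z)$ off finitely many vertical lines, since there one wave dominates. By compactness of subharmonic functions \cite[Theorem 4.1.9]{Ho}, they converge in $L^1_{\mathrm{loc}}$. Their Riesz measures, which count zeros with weight $1/L$, therefore converge weakly. The limit gives mass $w/\pi$ to the open rectangle $|\operatorname{Re}z|<C$, $|\operatorname{Im}z|<1$.

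As the sequence was arbitrary, there is $\delta>0$ with the following property. For all large $t$ and all $|y|\le\delta t$, the function $g_t$ has at least $w'L/\pi$ zeros in the rectangle
\[
|\operatorname{Re}z|<CL,\qquad|\operatorname{Im}z-y|<L.
\]

Suppose $\Sigma$ contains no sequence drifting to $\zeta_0$. After decreasing $\delta$, for large $t$ no point $it\zeta_0+ze$ with $z$ in these rectangles lies in $\Sigma$. Each of the zeros just counted is then a zero of $z\mapsto R(it\zeta_0+ze)$, with at least the same multiplicity. Stacking rectangles, this function has at least $w'r/\pi-O(\log t)$ zeros in $|z|\le r$, for every $r\le\delta t$.

On the other hand, $\log|R(\xi)|\le\max_{x\in\supp\rho}\ip{x}{\operatorname{Re}\xi}$. So the mean of $\log|R(it\zeta_0+ze)|$ on $|z|=\delta t$ is at most $\wid_e(\supp\rho)\,\delta t/\pi$. Jensen's formula gives
\[
\log|R(it\zeta_0)|\le-\bigl(w'-\wid_e(\supp\rho)\bigr)\frac{\delta t}{\pi}+O(\log^2t).
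\]
Thus the projection of $\rho$ onto $\zeta_0$ has an exponentially decaying characteristic function, and hence a real analytic density. This is impossible for a compactly supported probability measure.
\end{proof}

The polar set is a union of irreducible components of $\{M=0\}$. If $M$ divides $M'R$ as an entire function, then $M'$ vanishes on it.

\begin{proposition}\label{prop:three}
Let $M$ be split on $U$, with $A(\zeta_0)$ scattered and of size at least three. Let $\Sigma$ be a union of irreducible components of $\{M=0\}$ which contains a sequence drifting to $\zeta_0$. Then $\Sigma$ contains such a sequence along which at least three of the ratios $|E_k|/\max_l|E_l|$ stay bounded away from zero.
\end{proposition}

\begin{proof}
Let $\xi_j$ be the given sequence, and pass to a subsequence along which the ratios converge. Since $\sum_k E_k(\xi_j)=0$, at least two limits are nonzero. Suppose these are only the ones with $k=1,2$. Write $x_k=x_k(\zeta_0)$. The points $x_1,x_2,x_3$ are not collinear, so there is $g\in\R^n$ with
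\[
\ip{g}{x_1-x_2}=0,\qquad\ip{g}{x_3-x_1}=1.
\]
By \eqref{eq:size}, $\log|E_3/E_1|\ge-C\log t_j$ at $\xi_j$, for some $C>0$.

Let $D_j$ be the ball about $\xi_j$ of radius $(4C\|g\|+1)\log t_j$. Any sequence of points chosen from the $D_j$ drifts to $\zeta_0$. Hence $\nabla E_k/E_k=x_k+o(1)$ uniformly on $D_j$. Fix a small $\kappa>0$. At a zero of $M$ in $D_j$ which satisfies
\begin{equation}\label{eq:two}
|E_k|\le\kappa|E_1|\quad\text{for all }k\ge3,
\end{equation}
we have
\[
\frac{\nabla M}{E_1}=\sum_k\frac{E_k}{E_1}\Bigl(\frac{\nabla E_k}{E_k}-\frac{\nabla E_2}{E_2}\Bigr)=x_1-x_2+O(\kappa)+o(1).
\]
Such a point is a smooth point of $\{M=0\}$. The vector field
\[
Y=g-\frac{\ip{\nabla M}{g}}{\ip{\nabla M}{x_1-x_2}}\,(x_1-x_2)
\]
is defined near it and annihilates $M$. At the point itself, $Y=g+O(\kappa)+o(1)$.

Follow the real flow of $Y$ from $\xi_j$ for as long as \eqref{eq:two} holds. The path consists of smooth points of $\{M=0\}$, so it stays in one irreducible component, and hence in $\Sigma$. For small $\kappa$ and large $j$, its speed is at most $2\|g\|$, and $\log|E_3/E_1|$ increases at rate at least $1/2$. So within time $2C\log t_j$, and before leaving $D_j$, it reaches a point where equality holds in \eqref{eq:two} for some $k$. There $|E_2/E_1|=1+O(\kappa)$. A subsequence of these endpoints is as required.
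\end{proof}

\begin{proposition}\label{prop:match}
Let $M=\sum E_k$ and $M'=\sum E'_l$ be split and compatible on $U$. Suppose that $A=A(\zeta_0)$ and $A'=A'(\zeta_0)$ are scattered, and that $A$ has at least three points. Let $\Sigma$ be a union of irreducible components of $\{M=0\}$, on which $M'$ vanishes, and which contains a sequence drifting to $\zeta_0$.

Then the two sums have equally many terms. They can be indexed so that, on $U$,
\begin{enumerate}
\item $x'_k(\zeta)-x_k(\zeta)=a(\zeta)$ does not depend on $k$;
\item $E_kE_1'-E_k'E_1$ is negligible for every $k$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take $\xi_j\in\Sigma$ from Proposition \ref{prop:three}. By \eqref{eq:window}, along a subsequence,
\[
\frac{M(\xi_j+\eta)}{\max_k|E_k(\xi_j)|}\to\alpha(\eta),\qquad\frac{M'(\xi_j+\eta)}{\max_l|E'_l(\xi_j)|}\to\alpha'(\eta).
\]
These are nonzero exponential sums with frequency sets $S\subset A$ and $S'\subset A'$, and $S$ has at least three points. By Lemma \ref{lem:limit}, $\alpha$ divides $\alpha'$. So $\alpha'$ has at least three terms, and is irreducible by Lemma \ref{lem:irred}. It is therefore a unit times $\alpha$, and $S'=S+a$ for some $a\in\R^n$.

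Choose $x_1\in S$ by Lemma \ref{lem:nomultiple}, applied to $A$ and $A'-a$. Let $E_1$ and $E_1'$ be the waves whose positions at $\zeta_0$ are $x_1$ and $x_1+a$. The function
\[
G=ME_1'-M'E_1=\sum_{k\ne1}E_kE_1'-\sum_{l\ne1}E'_lE_1
\]
vanishes on $\Sigma\cap\Omega_U$. Group its terms by position. Each group is a single term, or one term from each sum. By compatibility, each group is an elliptic or a negligible wave.

Suppose some group is elliptic. Divide $G(\xi_j+\eta)$ by the largest modulus of an elliptic group at $\xi_j$. By \eqref{eq:size} this modulus is at least a fixed negative power of $t_j$, so the negligible groups tend to zero. A subsequence converges to a nonzero exponential sum $\beta$, with frequencies in
\[
x_1+a+\bigl((A\cup(A'-a))\setminus\{x_1\}\bigr).
\]
By Lemma \ref{lem:limit}, $\alpha$ divides $\beta$. This contradicts the choice of $x_1$.

So every group is negligible. A single term is elliptic, so every group has two terms. This pairs the indices and proves (2). Compatibility gives (1).
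\end{proof}

\section{The Estimator and Its Correctness}\label{sec:alg}

We now pass from critical points to the complex itself. The first lemma shows that it is enough to recover $X$ as a set.

\begin{lemma}\label{lem:strata}
If two generic embeddings have the same image, they have the same strata, and their complexes are isomorphic.
\end{lemma}

\begin{proof}
Let $d=\dim X$. The case $d=0$ is clear. Otherwise let $X^\circ$ be the set of points near which $X$ is a $d$-dimensional $C^1$ submanifold. It is open in $X$ and contains the $d$-dimensional strata.

Suppose $X^\circ$ contains another point. That point lies in a closed $d$-simplex, and hence in a $(d-1)$-dimensional face $\tau$ of it. By Assumption \ref{as:generic}(1), $X^\circ$ then contains an interior point of $\tau$ at which the $d$-simplices containing $\tau$ have distinct tangent spaces. If there is one such simplex, this is a boundary point. If there are several, the tangent cone is not a $d$-plane. Both are contradictions.

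So the $d$-dimensional strata are the components of $X^\circ$. Remove them and repeat the argument with the $(d-1)$-skeleton. The strata and the inclusions between their closures determine $K$.
\end{proof}

A flat simplex has no interior critical points in regular directions. We detect it instead from the poles of the series \eqref{eq:cv}. Formal series of homogeneous rational functions, with degrees bounded above, form a field.

\begin{lemma}\label{lem:linear}
Suppose two models satisfy (L) and have the same vertex set. If $H=c_v'/c_v$ is independent of $v$, then $K=K'$.
\end{lemma}

\begin{proof}
By symmetry it is enough to show that a maximal simplex $\tau\in K$, of dimension $d\ge1$, lies in $K'$. By general position there is a real $\zeta$, orthogonal to $\tau$, for which two vertices have equal height only if both lie in $\tau$. Some vertex lies outside $\tau$. After possibly changing the sign of $\zeta$, there is therefore a unique highest vertex $u$.

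Let $\mathcal O$ be the ring of rational functions regular at $\zeta$. We have $\ell_{uw}(\zeta)>0$ for all $w\ne u$. So all terms of $c_u$ and $c_u'$ lie in $\mathcal O$, and their leading terms are positive at $\zeta$. Hence all terms of $H^{-1}=c_u/c_u'$ lie in $\mathcal O$.

Fix $v\in\tau$, and let $\ell_1,\dots,\ell_d$ be the forms $\ell_{vw}$ with $w\in\tau\setminus v$. The other forms $\ell_{vw}$ are units of $\mathcal O$. Consider the $\mathcal O$-module
\[
\mathcal N=\sum_{i=1}^d\mathcal O\bigl[\ell_j^{-1}:j\ne i\bigr].
\]
It does not contain $1/(\ell_1\cdots\ell_d)$. Indeed, in Laurent expansions at $\zeta$ in coordinates extending $\ell_1,\dots,\ell_d$, no element of $\mathcal N$ has a monomial with all $d$ exponents negative.

In \eqref{eq:cv}, a simplex which does not contain $\tau$ contributes only terms in $\mathcal N$. Suppose $\tau\notin K'$. Then all terms of $c_v'$ lie in $\mathcal N$, and so do all terms of $c_v=H^{-1}c_v'$. But $\tau$ is maximal in $K$, so the term of $c_v$ of degree $-d$ equals $f_\tau(v)/(\ell_1\cdots\ell_d)$ modulo $\mathcal N$. This is a contradiction.
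\end{proof}

\begin{theorem}\label{thm:main}
Let $\mu$ and $\mu'$ be the signals of two generic models in $\R^n$. Let $\rho$ and $\rho'$ be probability measures with $\mu*\rho=\mu'*\rho'$. Suppose one of the following holds.
\begin{enumerate}
\item[(a)] The measure $\rho'$ has compact support, and $\wid_e(\supp\rho')<\wid_e(V)$ for some unit vector $e$.
\item[(b)] $\diam\supp\rho<\diam V$ and $\diam\supp\rho'<\diam V'$.
\item[(c)] $\rho=\rho_0*\rho_1$ and $\rho'=\rho_0'*\rho_1'$, where $\rho_0,\rho_0'$ are arbitrary probability measures invariant under $x\mapsto-x$, and
\[
\diam\supp\rho_1<\tfrac12\diam V,\qquad\diam\supp\rho_1'<\tfrac12\diam V'.
\]
\end{enumerate}
Then a translation carries $X$ onto $X'$ and strata onto strata. In particular $K$ and $K'$ are isomorphic.
\end{theorem}

\begin{proof}
In cases (b) and (c) we may assume $\diam V\ge\diam V'$, and take $e$ along a diameter of $V$. Then (b) implies (a).

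\emph{Step 1: every nonempty open set of directions contains an open set $U$ on which the conclusion of Proposition \ref{prop:match} holds for $M$ and $M'$.}

Write $\check F(\xi)=F(-\xi)$. Thus $\check M$ is the transform of the reflected model on $-X$. Choose $U$ so that $M$, $M'$ and $\check M$ are split and pairwise compatible on it. By Baire's theorem there is $\zeta_0\in U$ which is good for both $X$ and $X'$. It is then also good for $-X$.

In case (a), $\rho$ also has compact support, and $MR=M'R'$. Since $V\subset A(\zeta_0)$, Proposition \ref{prop:poles} applies to $R'/M$. The function $M'$ vanishes on its polar set, so Proposition \ref{prop:match} applies.

In case (c), the characteristic functions of $\rho_0$ and $\rho_0'$ are even, and are nonzero near the origin. Let $R_1,R_1'$ be the transforms of $\rho_1,\rho_1'$. Comparing the characteristic function of the data at opposite points near the origin, and continuing analytically, gives
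\[
M\,\check M'\,R_1\check R_1'=M'\,\check M\,R_1'\check R_1.
\]
Now $R_1'\check R_1$ is the transform of a probability measure of diameter less than $\diam V$. By Proposition \ref{prop:poles}, the polar set of $R_1'\check R_1/M$ contains a sequence drifting to $\zeta_0$. On each of its irreducible components, $M'$ or $\check M$ vanishes. Passing to a subsequence, Proposition \ref{prop:match} applies to $(M,M')$ or to $(M,\check M)$.

In the second case, a point reflection $x\mapsto b-x$ maps $V$ into the scattered set of critical points of $\zeta_0$ on $X$. It sends each pair of vertices to a parallel pair, which must be the same pair. So $v+w=b$ for all distinct $v,w\in V$. This is impossible with three vertices.

\emph{Step 2: the translation does not depend on the direction.}

On $U$ we have $x_k'(\zeta)=x_k(\zeta)+a(\zeta)$. The points $x'_k$ paired with the vertices of $X$ all have derivative $Da(\zeta_0)$ at $\zeta_0$. As $\zeta_0$ is good for $X'$, at most one of them is not a vertex. Hence $Da(\zeta_0)=0$, and all of them are vertices by \eqref{eq:Dx}.

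So $a$ is constant on $U$, and $V+a\subset V'$. In the same way $V'-a\subset V$. Thus $a$ is the difference of the centroids of $V'$ and $V$, whatever $U$ was chosen. Translating $\mu'$ and $\rho'$ in opposite directions, we may assume $a=0$.

\emph{Step 3: $X=X'$.}

Suppose $X$ satisfies (C). Let $x$ be an interior point of a maximal simplex which is a nondegenerate critical point for some direction. All nearby directions have a critical point in that simplex close to $x$. By Steps 1 and 2, for a dense set of these directions that critical point lies in $A(\zeta)=A'(\zeta)\subset X'$. Since $X'$ is closed, (C) gives $X\subset X'$. If both embeddings satisfy (C), then $X=X'$ by symmetry.

If both satisfy (L), then Proposition \ref{prop:match}(2) shows that $c_v'/c_v$ is independent of $v$. Lemma \ref{lem:linear} gives $X=X'$.

Finally suppose one satisfies (C) and the other (L). The argument above places a dense subset of the first among the critical points of the second, which are its vertices. So the first is the finite set $V$. It then satisfies (L) too, and the previous case applies.

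Lemma \ref{lem:strata} completes the proof.
\end{proof}

\begin{remark}[Sharpness]
The strict inequalities in (a) and (b) cannot be relaxed. Let $\mu$ and $\mu'$ be signals on a path and a cycle, linearly embedded with the same generic vertex set $V$. Take $\rho=\mu'$ and $\rho'=\mu$. The two laws of the data agree, and both noises have exactly the width of $V$ in every direction.

Some genericity is also necessary. Two disjoint, nearby translates of a graph in $\R^3$ give the same data as one copy with a two-point noise.
\end{remark}

We now turn Theorem \ref{thm:main} into an estimator. For a compactly supported signed measure $\nu$, define
\[
\|\nu\|^2=\iint e^{\ip{x}{y}}d\nu(x)\,d\nu(y)=\sum_\gamma\frac1{\gamma!}\Bigl(\int x^\gamma d\nu\Bigr)^2.
\]
This is a Hilbert norm. Weak convergence of probability measures on a fixed compact set implies convergence in it. By Cauchy--Schwarz,
\begin{equation}\label{eq:fock}
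\Bigl|\int e^{\ip{x}{\xi}}d\nu(x)\Bigr|\le\|\nu\|\,e^{\|\xi\|^2/2}.
\end{equation}
Let $P=\mu*\rho$ be supported in the ball of radius $b$ about $0$, and let $P_N$ be the empirical law of the sample. Then $\mathbb E\|P_N-P\|^2\le e^{b^2}/N$. The bounded differences inequality gives, for $\lambda>0$,
\begin{equation}\label{eq:conc}
\mathbb P\Bigl(\|P_N-P\|>e^{b^2/2}(1+\lambda)N^{-1/2}\Bigr)\le e^{-\lambda^2/2}.
\end{equation}

Give the models with fixed $(K,K_+)$ the $C^\infty$ topology, and take the disjoint union over $(K,K_+)$. Fix nonempty compact sets $\Theta_1\subset\Theta_2\subset\cdots$ of generic models. Let $\mathcal P_j$ be the set of pairs $(\theta,\rho)$ such that $\theta\in\Theta_j$, the law $\rho$ has mean zero, and
\[
\diam\supp\rho\le(1-1/j)\diam V_\theta.
\]
This set is compact when the noise laws carry the weak topology.

\begin{algorithm}
\caption{Abstract structure and embedding}\label{alg:main}
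\KwData{The empirical law $P_N$ of the sample.}
\KwResult{A model $\hat\theta$.}
\For{$j=1,\dots,N$}{
choose $(\hat\theta,\hat\rho)\in\mathcal P_j$ minimising $\|\mu_{\hat\theta}*\hat\rho-P_N\|$, measurably in the data\;
\If{the minimum is at most $N^{-1/4}$, or $j=N$}{\Return{$\hat\theta$}}
}
\end{algorithm}

The union of the $\Theta_j$ can be infinite-dimensional. For $n\ge3$ it can consist of all linear embeddings in general position, of all complexes, with all positive real analytic densities. For curved models it can be chosen to have probability one under any given Borel law on a $G_\delta$ set of generic models, since such laws are tight.

\begin{theorem}\label{thm:consistent}
Suppose the true model lies in $\bigcup_j\Theta_j$, and that $\rho$ has mean zero and $\diam\supp\rho<\diam V$. Then there is $c>0$ such that, for all large $N$, Algorithm \ref{alg:main} returns a complex isomorphic to $K$ with probability at least $1-e^{-c\sqrt N}$. Almost surely, after suitable translations, its strata converge to those of $X$ in Hausdorff distance.
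\end{theorem}

\begin{proof}
Call a pair $(\theta',\rho')$ an \emph{exact fit} if $\mu_{\theta'}*\rho'=P$. Let $j_*$ be the least $j$ for which $\mathcal P_j$ contains an exact fit. By compactness, the laws coming from $\mathcal P_j$ with $j<j_*$ are a positive distance from $P$.

By \eqref{eq:conc}, the event $\|P_N-P\|\le N^{-1/4}$ has probability at least $1-e^{-c\sqrt N}$ for large $N$. On this event, and for large $N$, the algorithm stops at $j_*$ and
\begin{equation}\label{eq:fit}
\|\mu_{\hat\theta}*\hat\rho-P\|\le2\|P_N-P\|.
\end{equation}
By compactness again, $(\hat\theta,\hat\rho)$ then lies in any prescribed neighbourhood of the set of exact fits in $\mathcal P_{j_*}$, once $N$ is large. By Theorem \ref{thm:main}(b), every exact fit has a complex isomorphic to $K$, and its strata are those of a translate of $X$. This proves the first claim. The second follows from the Borel--Cantelli lemma.
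\end{proof}

\section{Vertex Prediction}\label{sec:vertex}

We now restrict to uniform models, and show that the unknown noise costs nothing in the rate of convergence. For fixed $(K,K_+)$, the parameter $\theta$ consists of the vertices and the constants $f_\sigma$. The series \eqref{eq:cv} is then a rational function, and integration over each simplex gives the exact formula
\begin{equation}\label{eq:exact}
M(\xi)=\sum_{v\in V}c_v(\xi)e^{\ip{v}{\xi}},\qquad c_v=\sum_{v\in\sigma\in K}\frac{f_\sigma}{\prod_{w\in\sigma\setminus v}\ell_{vw}},
\end{equation}
where $f_\sigma=0$ for $\sigma\notin K_+$.

When $n\ge3$, the generic uniform models form an open subset of each parameter space, and we let the $\Theta_j$ exhaust them all. When $n=2$, inner regularity of Lebesgue measure lets us choose the $\Theta_j$ to cover almost every linear embedding, with all choices of the $f_\sigma$.

The next lemma lets us identify the weights as well as the complex.

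\begin{lemma}\label{lem:poly}
Take a uniform model satisfying (L). Let $\tilde M$ and $\tilde c_v$ be given by \eqref{eq:exact}, with the same embedded complex and arbitrary real constants $\tilde f_\sigma$. If $H=\tilde c_v/c_v$ is independent of $v$, then $H$ is a polynomial.
\end{lemma}

\begin{proof}
Let $Q$ be the denominator of $H$ in lowest terms, with real coefficients. Since $M>0$ on $\R^n$, the function $H=\tilde M/M$ is holomorphic near $\R^n$. So $Q$ has no real zeros, and we may take $Q(0)=1$. Clearing denominators in $\tilde c_v=Hc_v$ shows that $Q$ divides the polynomial
\[
B_v=c_v\prod_{w:\,vw\in K}\ell_{vw},
\]
where $w$ runs over the neighbours of $v$.

Let $\tau^\perp$ be the space of real vectors orthogonal to $\tau$. We prove by downward induction on $\dim\tau$ that $Q=1$ on $\tau^\perp$, for every $\tau\in K$. The case of a vertex gives the lemma.

Fix $v\in\tau$, and let $w_1,\dots,w_r$ be the vertices outside $\tau$ with $\tau\cup\{w_i\}\in K$. By general position, the forms $\ell_i=\ell_{vw_i}$ are nonzero and pairwise non-proportional on $\tau^\perp$. On $\tau^\perp$, the polynomial $B_v$ is a product of nonzero linear forms and
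\[
B_\tau=\sum_{\tau\subset\sigma\in K}f_\sigma\prod_{i:\,w_i\notin\sigma}\ell_i.
\]
This polynomial is nonzero. Indeed, on $\sigma^\perp$, for a maximal simplex $\sigma\supset\tau$, exactly one of its terms survives.

Since $Q(0)=1$, the restriction of $Q$ to $\tau^\perp$ is coprime to every linear form. It therefore divides $B_\tau$, and has degree at most $r$. If $r=0$ we are done. Otherwise, by induction, $Q=1$ on each hyperplane $\ell_i=0$ of $\tau^\perp$. So $Q=1+b\,\ell_1\cdots\ell_r$ on $\tau^\perp$, for some real $b$. The product is homogeneous and changes sign, so it takes every real value. As $Q$ has no real zeros, $b=0$.
\end{proof}

\begin{proposition}\label{prop:lipschitz}
Let $\theta$ be a generic uniform model satisfying (L). Let $\rho$ have mean zero and $\diam\supp\rho<\diam V$. There is $C$ such that
\[
\|\theta'-\theta\|\le C\,\|\mu_{\theta'}*\rho'-\mu_\theta*\rho\|
\]
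for all uniform models $\theta'$ near $\theta$ and all compactly supported probability measures $\rho'$ of mean zero.
\end{proposition}

\begin{proof}
Otherwise there are $\theta_j\to\theta$ and $\rho_j$ such that, with $\delta_j=\|\theta_j-\theta\|>0$,
\[
\|\mu_{\theta_j}*\rho_j-\mu_\theta*\rho\|=o(\delta_j).
\]
We may assume that $(\theta_j-\theta)/\delta_j$ converges to a unit vector $\dot\theta=(\dot v,\dot f_\sigma)$. Dots will denote derivatives in this direction.

Write $M_jR_j-MR=(M_j-M)R+M_j(R_j-R)$. By \eqref{eq:fock},
\[
M_j\,(R_j-R)/\delta_j\to-\dot MR
\]
locally uniformly. Around any point, choose a circle in a complex line on which $M$ has no zeros. The maximum principle on nearby parallel discs shows that $(R_j-R)/\delta_j$ is locally bounded. A subsequence therefore converges to an entire function, and $M$ divides $\dot MR$.

By \eqref{eq:exact},
\[
\dot M=\sum_vd_v(\xi)e^{\ip{v}{\xi}},\qquad d_v=\dot c_v+\ip{\dot v}{\xi}\,c_v.
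\]
Near a regular direction, each term here and in \eqref{eq:exact} is a wave, by Taylor expansion in $s$. Such a wave is negligible only if its rational coefficient is zero.

We claim that $d_v/c_v$ is independent of $v$. This is clear if all $d_v$ vanish. Otherwise $M$ and $\dot M$ are split and compatible on some open set, and Propositions \ref{prop:poles} and \ref{prop:match} apply. The resulting translation maps $V$ into itself, so it is zero. Proposition \ref{prop:match}(2) then gives the claim.

Since $K_+$ is fixed, $\dot c_v/c_v$ is bounded at infinity along a general ray. Comparing linear growth in $d_v/c_v$, all the $\dot v$ equal one vector $a$. The forms $\ell_{vw}$ are then stationary. So $\dot c_v$ is given by \eqref{eq:exact} with the constants $\dot f_\sigma$, and $H=\dot c_v/c_v$ is independent of $v$.

By Lemma \ref{lem:poly}, $H$ is a polynomial, and $HM$ is the transform of $\nu=\sum_{\sigma\in K_+}\phi_*(\dot f_\sigma\,dz)$. As $|\nu|$ is at most a constant times $\mu_\theta$, the polynomial $H$ is bounded on $\R^n$, and hence constant. The total mass of $\nu$ is zero, so $H=0$ and all $\dot f_\sigma$ vanish.

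Finally, the noises have mean zero, so the means of $\mu_{\theta_j}$ and $\mu_\theta$ differ by $o(\delta_j)$. Hence $a=0$ and $\dot\theta=0$, a contradiction.
\end{proof}

A generic uniform model of positive dimension always satisfies (L). In dimension zero we include in the $\Theta_j$ only those that do.

\begin{theorem}\label{thm:rootN}
Let the true model be uniform. Its embedding may be any linear embedding in general position if $n\ge3$, and almost any if $n=2$. Let $\rho$ be any law of mean zero with $\diam\supp\rho<\diam V$.

Then there are $c,C>0$ such that the following holds for all large $N$ and all $1\le\lambda\le cN^{1/4}$. With probability at least $1-e^{-\lambda^2/2}$, Algorithm \ref{alg:main} returns $(K,K_+)$ up to relabelling, and
\[
\max_{v}\|\hat v-v\|+\max_\sigma|\hat f_\sigma-f_\sigma|\le\frac{C\lambda}{\sqrt N}.
\]
\end{theorem}

\begin{proof}
Let $(\theta',\rho')\in\mathcal P_{j_*}$ be an exact fit. By the proof of Theorem \ref{thm:main}, after a translation it has the same embedded complex as the true model $\theta$, and $H=c_v'/c_v$ is independent of $v$. Lemma \ref{lem:poly} shows that both $H$ and $1/H$ are polynomials. So $H$ is constant, and $H=1$ since $M(0)=M'(0)$. Both noises have mean zero, so the translation is zero. Thus $\theta'$ is one of the finitely many relabellings of $\theta$.

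For small $c$, the complement of the event in \eqref{eq:conc} implies $\|P_N-P\|\le N^{-1/4}$. As in the proof of Theorem \ref{thm:consistent}, for large $N$ the output $\hat\theta$ is then close enough to a relabelling of $\theta$ for Proposition \ref{prop:lipschitz} to apply. Combining that proposition with \eqref{eq:fit} and \eqref{eq:conc} gives the bound.
\end{proof}

The rate cannot be improved in general, even if the noise is known. Translating one fixed model, under a noise density of finite Fisher information, gives a regular location family.

\section{Future Directions}\label{sec:future}

We have found the noise level up to which a generic complex can be learned with no knowledge of the noise law. The constants in Theorems \ref{thm:consistent} and \ref{thm:rootN} come from compactness arguments, and Algorithm \ref{alg:main} requires a global minimisation. Three problems remain:
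\begin{enumerate}
\item find explicit bounds on the sample size, including a rate for curved strata, and an efficient algorithm;
\item decide whether the densities and the noise law are also determined when the model is not uniform;
\item allow a different noise law on each stratum, as the Gaussian model of \cite{BTW} does.
\end{enumerate}
The third needs a new idea, because the transform of the data is then no longer a product.

\begin{thebibliography}{99}

\bibitem{Ax} J. Ax, \emph{On Schanuel's conjectures}, Ann. of Math. 93 (1971), 252--268.

\bibitem{BMW} P. Bendich, S. Mukherjee and B. Wang, \emph{Towards stratification learning through homology inference}, arXiv:1008.3572.

\bibitem{Bi} G. Bianchi, \emph{The covariogram and Fourier--Laplace transform in $\C^n$}, arXiv:1312.7816.

\bibitem{BTW} Y. Bokor, K. Turner and C. Williams, \emph{Towards stratified space learning: linearly embedded graphs}, arXiv:2101.04375.

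\bibitem{BB} Y. Bokor Bleile, \emph{Towards stratified space learning: 2-complexes}, arXiv:2305.02724.

\bibitem{CGL} J. Capitao-Miniconi, \'E. Gassiat and L. Leh\'ericy, \emph{Support and distribution inference from noisy data}, arXiv:2304.09452.

\bibitem{CN} S. Chakraborty and X. Nguyen, \emph{Learning mixtures of nonparametric and convolutional measures on effectively low-dimensional affine spaces}, arXiv:2604.17236.

\bibitem{DH} A. Delaigle and P. Hall, \emph{Methodology for non-parametric deconvolution when the error distribution is unknown}, J. R. Stat. Soc. Ser. B 78 (2016), 231--252.

\bibitem{Gao} S. Gao, \emph{Absolute irreducibility of polynomials via Newton polytopes}, J. Algebra 237 (2001), 501--520.

\bibitem{GLL} \'E. Gassiat, S. Le Corff and L. Leh\'ericy, \emph{Deconvolution with unknown noise distribution is possible for multivariate signals}, Ann. Statist. 50 (2022), 303--323.

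\bibitem{GPVW} C. Genovese, M. Perone-Pacifico, I. Verdinelli and L. Wasserman, \emph{Manifold estimation and singular deconvolution under Hausdorff loss}, Ann. Statist. 40 (2012), 941--963.

\bibitem{Ho} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}, 2nd ed., Springer, 1990.

\bibitem{LB} R. G. Lane and R. H. T. Bates, \emph{Automatic multidimensional deconvolution}, J. Opt. Soc. Amer. A 4 (1987), 180--188.

\bibitem{MW} T. M\"ader and L. Waas, \emph{From samples to persistent stratified homotopy types}, arXiv:2206.08926.

\bibitem{SB} S. Sarkar and S. Baichoo, \emph{Junction geometry survives an unidentifiable blur}, arXiv:2610.23912.

\bibitem{Sh} G. C. Shephard, \emph{Decomposable convex polyhedra}, Mathematika 10 (1963), 89--95.

\bibitem{Zi} B. Zilber, \emph{Exponential sums equations and the Schanuel conjecture}, J. London Math. Soc. 65 (2002), 27--44.

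\end{thebibliography}

\end{document}
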